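# A Tight Trade-off between Oracle Error and Oracle Calls in Gradient-Free Smooth Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimization of a convex function of $m$ variables with $L$-Lipschitz gradient on a set of diameter $D$, when function values are available with an error of at most $\delta$. Bogolubsky et al. (2016) reach accuracy $\varepsilon$ with $O(mLD^2/\varepsilon)$ oracle calls if $\delta$ is of order $\varepsilon^{3/2}/(m^{3/2}\sqrt L D)$. We allow an error larger by a factor of order $m$, and the error may depend on earlier calls. Throughout this range we prove that the optimal number of calls is
$$\min\Big\{m^2,\ \ m\sqrt{\frac{LD^2}{\varepsilon}}+\frac{m^2L^2D^4\delta^2}{\varepsilon^4}\Big\}$$
up to logarithmic factors. The upper bound is attained by an accelerated method and a new cutting method. The lower bound holds for all randomized methods. We obtain the corresponding result for strongly convex functions as well.

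## 1. INTRODUCTION

In many learning problems the loss is itself the output of a numerical procedure. In Supervised PageRank, for example, each value of the loss requires stationary distributions of Markov chains. Motivated by this problem, Bogolubsky et al. [1] analysed a random gradient-free method with an inexact oracle. Put $N=\sqrt{LD^2/\varepsilon}$. Their Theorem 1 gives accuracy $\varepsilon$ after $O(mN^2)$ calls, provided that $\delta$ is at most of order $\varepsilon/(m^{3/2}N)$.

Both quantities have since been improved. For sufficiently small errors, accelerated methods need $O(mN)$ calls [2, 3], and cutting methods need $\tilde O(m^2)$ calls [4, 5]. Here and below a tilde hides logarithmic factors. Dorn et al. [6] proved the matching lower bound $\Omega(m\min\{m,N\})$ for exact values.

As for the error, smoothing methods tolerate $\delta$ of order $\varepsilon/(\sqrt mN)$ [7]. The level $\varepsilon/m$ is tolerated by simulated annealing with $\tilde O(m^{4.5})$ calls [8]. Up to logarithms, it is also tolerated by a method with $\tilde O(m^3G^2/\varepsilon^2)$ calls, where $G$ bounds the values; this method allows errors that depend on the history [9, Theorem 5(b)]. On a ball, no method with polynomially many calls can exceed the larger of these two levels by more than a logarithmic factor [10, Theorem III.2]. That result extends the nonsmooth bound of [11]. Higher-order smoothness is treated in [12].

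These results do not say how many calls are needed for a given error. The survey [7, Section 4.1] observes that known methods pay for a larger admissible error with more calls or iterations. We determine the necessary number of calls for every $\delta$ up to order $\varepsilon/(\sqrt mN)$, in every dimension.

The proof has three parts. The first is an accelerated method, obtained by a routine combination of smoothing [7] with accelerated stochastic approximation [13]. The other two parts are the contribution of this paper.

The second part is a cutting method that makes $\tilde O(m^2)$ calls at the error level $\varepsilon/(\sqrt mN)$. It estimates the gradient at a random point, as in [5]. Its potential combines $D$-optimal design [14] with a Gaussian perturbed leader, an idea related to [15] and to cuts through the Steiner point [16].

The third part is a lower bound, which shows that the better of these two methods is always optimal up to logarithms. We take from Rajaraman and Han [17] the idea of hiding a linear function in a random valley. We cover the valley with a smooth Gaussian field. The oracle error conceals the linear function at short distances, and the field conceals it at long distances.

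Section 2 describes the oracle, and Section 3 states the main result. Section 4 contains a lemma on gradient estimation. The two methods are given in Section 5 and the lower bound in Section 6. Section 7 discusses consequences and limitations. All proofs are in the Appendix.

## 2. MODEL DESCRIPTION

Let $m\ge2$, and let $|\cdot|$ be the Euclidean norm. A *convex body* is a compact convex set with nonempty interior. We are given a convex body $X\subset\mathbb R^m$ of diameter at most $D$.

The function $f:\mathbb R^m\to\mathbb R$ is convex, its gradient is $L$-Lipschitz, and it has a global minimizer $x^*\in X$. This includes the setting of [1, Theorem 1], where the minimizer over $X$ is interior. We write $f^*=f(x^*)$.

A call of the oracle at $x\in\mathbb R^m$ returns a number $\tilde f(x)$ with
$$|\tilde f(x)-f(x)|\le\delta .$$
The error may be any measurable, possibly randomized, function of the current and earlier calls. In [1] the error is written as a fixed function of $x$, but the proof there uses only its magnitude. Our upper bounds cover that special case. Our lower bound uses the dependence on earlier calls.

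A randomized method *succeeds* if, for every such $f$ and every such oracle, it returns $\hat x\in X$ with $f(\hat x)-f^*\le\varepsilon$ with probability at least $2/3$. Let $\mathsf T$ be the least number of calls for which a successful method exists for every $X$. Other computations are not counted. By rescaling, $\mathsf T$ depends only on $m$ and
$$N=\sqrt{\frac{LD^2}{\varepsilon}},\qquad \theta=\frac{\delta\sqrt m\,N}{\varepsilon}.$$

We assume $N\ge1$ and $\delta>0$. We put $\ell=\lceil C_0\ln(2mN)\rceil$, where $C_0$ is a sufficiently large absolute constant. The letter $C$ denotes absolute constants that do not depend on $C_0$. Thus $\ell$ exceeds any given absolute constant, and any given polynomial in $m,N,\ell$ is at most $e^{\ell/8}$. We use these two facts without comment.

## 3. STATEMENT OF THE MAIN RESULT

**Theorem 1.** *There is an absolute constant $N_0$ such that, for all $m\ge2$, $N\ge N_0$ and $0<\theta\le1/100$,*
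$$\tfrac12\,\ell^{-10}\,\mathcal R\ \le\ \mathsf T\ \le\ C\ell^{13}\,\mathcal R,\qquad \mathcal R=\min\{m^2,\ mN+mN^2\theta^2\}.$$

In this notation, [1, Theorem 1] gives $O(mN^2)$ calls for $\theta$ of order $1/m$. For $N\le m$, Theorem 1 has up to three regimes.

| Error level | Optimal number of calls, up to logarithms |
|---|---|
| $\theta\le N^{-1/2}$ | $mN$ |
| $N^{-1/2}\le\theta\le\sqrt m/N$ | $mN^2\theta^2$ |
| $\theta\ge\sqrt m/N$ | $m^2$ |

For $N\ge m$ the answer is $m^2$ throughout. When $m\ge N^2$, the range of Theorem 1 reaches the impossibility threshold of [10] up to a logarithm.

**Corollary 1.** *Restrict the class to $\tau$-strongly convex functions. Suppose that $\kappa=L/\tau\ge N_0^2$, $\varepsilon\le\tau D^2/320$ and $\delta\le\varepsilon/(1200\sqrt{m\kappa})$. Up to factors polynomial in $\ln(mLD^2/\varepsilon)$, the optimal number of calls is*
$$\min\{m^2,\ m\sqrt\kappa+m^2\kappa^2\delta^2/\varepsilon^2\}.$$

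## 4. NUMERICAL CALCULATION OF THE GRADIENT

Let $f_h(x)$ be the average of $f$ over the ball of radius $h$ centred at $x$. The function $f_h$ is convex, has $L$-Lipschitz gradient, and satisfies $f\le f_h\le f+Lh^2/2$. For $e$ uniform on the unit sphere, put
$$\Delta_h(x)=\mathbb Ef(x+he)-f(x)\in[0,Lh^2/2].$$

Both methods use central differences along a uniformly random orthonormal basis $e_1,\dots,e_m$ (see [18] for estimators of this type):
$$g_h(x)=\sum_{i=1}^m\frac{\tilde f(x+he_i)-\tilde f(x-he_i)}{2h}\,e_i. \tag{4.1}$$

**Lemma 1.** *We have $g_h(x)=\nabla f_h(x)+\xi+b$, where $|b|\le\sqrt m\,\delta/h$ and the vector $\xi$ does not depend on the oracle errors. Moreover, for every fixed $d\in\mathbb R^m$,*
$$\mathbb E\xi=0,\qquad \mathbb E|\xi|^2\le4L\Delta_h(x),\qquad \mathbb E\langle\xi,d\rangle^2\le\frac{96}{m}L\Delta_h(x)|d|^2 .$$

The proof is in Appendix A.

## 5. RANDOM GRADIENT-FREE OPTIMIZATION METHODS

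### 5.1. ACCELERATED METHOD

Let $\Pi_X$ denote the Euclidean projection onto $X$.

**Algorithm 1.** Take $x_0=z_0\in X$, a radius $h>0$ and a number of steps $M$. Put $\gamma=\min\{1/(4L),\,D/(LhM^{3/2})\}$. For $k=1,\dots,M$, with $\alpha_k=2/(k+1)$, compute
$$\begin{aligned}
y_k&=(1-\alpha_k)x_{k-1}+\alpha_kz_{k-1},\\
z_k&=\Pi_X\big(z_{k-1}-\gamma k\,g_h(y_k)\big),\\
x_k&=(1-\alpha_k)x_{k-1}+\alpha_kz_k .
\end{aligned}$$
Return $x_M$.

**Theorem 2.** *Algorithm 1 satisfies*
$$\mathbb Ef(x_M)-f^*\le\frac{4LD^2}{M^2}+\frac{3LhD}{\sqrt M}+\frac{\sqrt m\,\delta D}{h}+\frac{Lh^2}{2}. \tag{5.1}$$
*If $\theta\le1/100$, it succeeds with $O(mN+mN^2\theta^2)$ calls for suitable $h$ and $M$.*

The third term of (5.1) forces $h$ to grow with $\delta$. The second term then becomes dominant. It is caused by the curvature of $f$.

### 5.2. CUTTING METHOD

To reduce the effect of curvature, we adapt the shape of the finite differences to the set of remaining candidates. The method keeps a convex body $K\subset X$ and a continuous convex penalty $\Lambda:K\to[0,m]$. Its potential is
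$$\Psi(K,\Lambda)=\min_{x,A,Q}\Big\{\mathbb E\max_{y\in K}\big[\langle AW,y\rangle+\langle Q(y-x),y-x\rangle-\Lambda(y)\big]-\ln|\det A|-\ln\det Q\Big\}. \tag{5.2}$$
Here $W$ is standard Gaussian in $\mathbb R^m$, $x\in\mathbb R^m$, the matrix $A$ is invertible, and $Q$ is positive definite.

**Lemma 2.** *The minimum in (5.2) is attained, and $|\Psi(K,\Lambda)-3\ln\operatorname{vol}K|\le Cm\ln m$. At a minimizer $(x,A,Q)$, the inner maximizer $Y=Y(W)$ is almost surely unique, and*
$$\mathbb EY=x,\qquad \mathbb E(Y-x)(Y-x)^T=Q^{-1},\qquad \mathbb E\,W(Y-x)^T=A^{-1}, \tag{5.3}$$
$$\langle Q(y-x),y-x\rangle\le3m\quad\text{for all }y\in K. \tag{5.4}$$

We call $x$ the *centre*. It lies in $K$ by (5.3). With $\ell'=\ell/(\ell-1)$, define
$$\|u\|=\big(\mathbb E|\langle Qu,Y-x\rangle|^\ell\big)^{1/\ell},\qquad \|g\|_*=\big(\mathbb E|\langle g,Y-x\rangle|^{\ell'}\big)^{1/\ell'} .$$
By (5.3) and Hölder's inequality, $|\langle g,u\rangle|\le\|g\|_*\|u\|$.

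A point $\bar z$, a vector $g$ and a number $v>0$ define the following *cut*, where $t_+=\max\{t,0\}$:
$$t(y)=\frac{\langle g,y-\bar z\rangle+v/2}{\ell^2\max\{\|g\|_*,v\}},\qquad \Lambda'=\Lambda+t_+,\qquad K'=\{y\in K:\Lambda'(y)\le m\}. \tag{5.5}$$

**Lemma 3.** *Suppose that $\|\bar z-x\|\le1/16$. Then $t\le m$ on $K$. If $K'$ has nonempty interior, then $\Psi(K',\Lambda')\le\Psi(K,\Lambda)-1/(8\ell^2)$.*

We call a vector $Z$ *short* if $\|Z\|\le5\sqrt{m\ell}$.

**Algorithm 2.** Put $K=X$, $\Lambda=0$, $h=\sqrt m/(4N)$ and $\sigma=\ell^{-3}m^{-1/2}$. Repeat the following steps $8m\ell^3$ times, stopping earlier if $K$ has empty interior.

1. Find a minimizer $(x,A,Q)$ of (5.2). For this iteration, use coordinates in which the quadratic form $H=Q+mD^{-2}I$ is the identity. Query $\tilde f(x)$, and set $z=x$ and $v=\varepsilon/2$.
2. Make trials until $10\ell$ consecutive trials produce no move. In a trial, draw a standard Gaussian $Z$ and, if it is short, query the two points $z\pm\ell\sigma Z$. If one of them, $z'$, satisfies $v':=\tilde f(z')-\tilde f(x)+\varepsilon/2>2v$, move to $(z,v)=(z',v')$.
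3. Draw a standard Gaussian $Z$. Put $\bar z=z+\sigma Z$ if $Z$ is short, and $\bar z=z$ otherwise. Let $g$ be the average of $\ell^{10}$ estimates $g_h(\bar z)$ with independent bases.
4. Apply the cut (5.5).

Return the centre with the smallest recorded value $\tilde f(x)$.

Step 2 finds a point near which $f$ varies by no more than a constant multiple of the depth of the cut. This keeps the penalties of good points small.

**Lemma 4.** *Let $\theta\le1/100$. In every iteration, Step 2 makes fewer than $\ell$ moves, and $\|\bar z-x\|\le1/16$. Suppose also that $f(x)>f^*+3\varepsilon/4$, $y\in K$ and $f(y)\le f^*+\varepsilon/8$. Then, conditionally on the earlier iterations, $\mathbb E\,t(y)_+\le12\ell^{-4}$.*

**Theorem 3.** *If $\theta\le1/100$, Algorithm 2 succeeds with at most $24m^2\ell^{13}$ calls.*

The proofs for this section are in Appendix B.

## 6. LOWER BOUND

**Theorem 4.** *If $N\ge N_0$ and $N^{-1/2}\le\theta\le1$, then $\mathsf T\ge\ell^{-10}\min\{m^2,\ mN^2\theta^2\}$.*

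The proof is in Appendix C. We split $x=(u,v)$ and use functions of the form
$$\tfrac12|v-\Theta u|^2+\psi(v-\Theta u)+\tfrac\mu2|u|^2-\mu\langle w,u\rangle ,$$
where the matrix $\Theta$, the vector $w$ and the smooth field $\psi$ are random. A successful method must find $w$ approximately.

Along the valley $v=\Theta u$ the field is constant. However, each independent direction of the valley costs about $m$ calls to find, which explains the bound $m^2$. In the other directions, the oracle replaces $u$ in the linear term by an average over nearby calls. The resulting answers are hard to distinguish from a fluctuation of $\psi$, which explains the bound $mN^2\theta^2$.

## 7. DISCUSSION AND CONCLUSIONS

Theorem 1 shows how to choose a fixed accuracy for the lower level of a two-level method. Let $N^2\le m$, and suppose that one call costs $\delta^{-a}$ with $a>0$. Up to logarithms, the total cost is proportional to $(N+N^2\theta^2)\theta^{-a}$. Within the range of the theorem, the best choice for $a<2$ is $\theta\asymp N^{-1/2}$, that is,
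$$\delta\asymp\frac{\varepsilon^{7/4}}{\sqrt m\,(LD^2)^{3/4}} .$$
For $a>2$ the best choice is a constant $\theta$. At that level the count $mN^2$ from [1] is optimal up to logarithms.

Three questions are not settled here.

- Algorithm 2 is efficient in oracle calls, but we do not know how to solve (5.2) in polynomial time.
- Theorem 4 does not exclude a smaller complexity when the error is a fixed function of the point.
- For $N^2>m$, errors between $\varepsilon/(\sqrt mN)$ and roughly $\varepsilon/m$ are admissible [9]. In that range we prove only the lower bound $\tilde\Omega(m^2)$, which follows from Theorem 4 by monotonicity in $\delta$.

## Appendix A. Proof for Section 4

Let $b$ be the contribution of the oracle errors to (4.1). Each of its coordinates in the basis $(e_i)$ is at most $\delta/h$ in absolute value. This gives the bound on $|b|$.

Define the odd function
$$\varphi(e)=\frac{f(x+he)-f(x-he)}{2h}-\langle\nabla f(x),e\rangle .$$
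Then $g_h(x)-b=\nabla f(x)+\sum_i\varphi(e_i)e_i$. By the divergence theorem, the expectation of this vector is $\frac mh\mathbb E[f(x+he)e]=\nabla f_h(x)$. Hence $\xi$ is the centred version of $\sum_i\varphi(e_i)e_i$.

A smooth convex function satisfies
$$|\nabla f(y)-\nabla f(x)|^2\le2L\big(f(y)-f(x)-\langle\nabla f(x),y-x\rangle\big).$$
Therefore
$$a:=\mathbb E|\nabla\varphi(e)|^2\le\mathbb E|\nabla f(x+he)-\nabla f(x)|^2\le2L\Delta_h(x).$$
The Poincaré inequality on the sphere gives $\mathbb E\varphi^2\le a/(m-1)$. Thus $\mathbb E|\xi|^2\le m\mathbb E\varphi^2\le2a$.

Now let $|d|=1$, $s(e)=\langle e,d\rangle$ and $c=\mathbb E\varphi^2s^2$. The spherical Laplacian of $s$ is $-(m-1)s$. Integration by parts, with $\nabla_S$ the spherical gradient, gives
$$(m-1)c=\mathbb E\langle\nabla_Ss,\nabla_S(\varphi^2s)\rangle\le\frac a{m-1}+2\sqrt{ac}.$$
It follows that $c\le(1+\sqrt2)^2a/(m-1)^2\le6a/(m-1)^2$.

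The operator $\chi\mapsto\mathbb E[\chi(e_2)\mid e_1]$ is the spherical Radon transform. By the Funk–Hecke formula, it vanishes on odd harmonics, and on harmonics of degree $2j\ge2$ its eigenvalue is
$$(-1)^j\frac{1\cdot3\cdots(2j-1)}{(m-1)(m+1)\cdots(m+2j-3)} .$$
So $|\operatorname{Cov}(\chi(e_1),\chi(e_2))|\le\operatorname{Var}\chi/(m-1)$. Taking $\chi=\varphi s$, we obtain $\mathbb E\langle\xi,d\rangle^2\le2mc\le48a/m$. This proves Lemma 1. ∎

## Appendix B. Proofs for Section 5

### B.1. Proof of Theorem 2

Put $F=f_h$, $a_k=\gamma k$ and $A_k=\gamma k(k+1)/2$. Then $\alpha_k=a_k/A_k$ and $La_k^2/A_k\le1/2$. Smoothness and convexity of $F$ give
$$A_kF(x_k)-A_{k-1}F(x_{k-1})-a_kF(x^*)\le a_k\langle\nabla F(y_k),z_k-x^*\rangle+\tfrac14|z_k-z_{k-1}|^2 .$$
The definition of $z_k$ gives
$$a_k\langle g_h(y_k),z_k-x^*\rangle\le\tfrac12\big(|z_{k-1}-x^*|^2-|z_k-x^*|^2-|z_k-z_{k-1}|^2\big).$$
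Substitute $\nabla F(y_k)=g_h(y_k)-\xi_k-b_k$ and apply Young's inequality. The right side of the first inequality is then at most
$$\tfrac12\big(|z_{k-1}-x^*|^2-|z_k-x^*|^2\big)-a_k\langle\xi_k,z_{k-1}-x^*\rangle+a_k^2|\xi_k|^2+a_k|b_k|D .$$

By Lemma 1, the inner product has mean zero and $\mathbb E|\xi_k|^2\le2L^2h^2$. Summing over $k$ and using $\sum_k a_k^2\le a_MA_M$, we get
$$\mathbb EF(x_M)-F(x^*)\le\frac{D^2}{\gamma M^2}+2\gamma ML^2h^2+\frac{\sqrt m\,\delta D}h .$$
The choice of $\gamma$ and the bounds $f\le F\le f+Lh^2/2$ yield (5.1).

Take $h=12\theta\sqrt{\varepsilon/L}$ and $M=\lceil7N+(432\,\theta N)^2\rceil$. Each term of (5.1) is then at most $\varepsilon/12$, so Markov's inequality gives success probability at least $2/3$. The number of calls is $2mM$. ∎

### B.2. Proof of Lemma 2

An affine change of variables with linear part $T$ adds $3\ln|\det T|$ both to $\Psi$ and to $3\ln\operatorname{vol}K$. By John's theorem, for the first assertion we may assume that $K$ lies between the balls of radii $1$ and $m$ centred at the origin. Then $|\ln\operatorname{vol}K|\le Cm\ln m$.

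The objective in (5.2) depends on $A$ only through $AA^T$, so we may take $A$ positive definite. Bound the maximum from below by choosing $y$ to be the $i$th coordinate vector multiplied by the sign of $(AW)_i$, and average over $i$. The objective is then at least
$$\frac{\operatorname{tr}A}{2m}-\ln\det A+\frac{\operatorname{tr}Q}m-\ln\det Q+\langle Qx,x\rangle-m .$$
This function has compact sublevel sets and is at least $-Cm\ln m$. In particular, the minimum is attained. The choice $x=0$, $A=Q=I/m$ gives $\Psi\le Cm\ln m$.

The inner maximum in (5.2) is a convex function of $W$, and each maximizer $y$ gives its subgradient $A^Ty$. A convex function is differentiable almost everywhere, so $Y$ is almost surely unique. By Danskin's theorem and dominated convergence, we may differentiate the objective in $x$, $Q$ and $A$. Setting the derivatives equal to zero gives (5.3).

By (5.3), the expected maximum equals $2m-\mathbb E\Lambda(Y)\le2m$. For every fixed $y\in K$, it is at least $\langle Q(y-x),y-x\rangle-\Lambda(y)$. Since $\Lambda\le m$, this proves (5.4). ∎

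### B.3. Proof of Lemma 3

Write $s(y)=\langle g,y-x\rangle$, $s_\infty=\max_K|s|$ and $s_1=\mathbb E|s(Y)|$. By (5.3) and (5.4),
$$s_\infty^2\le3m\,\mathbb Es(Y)^2\le3m\,s_\infty s_1 .$$
Thus $s_\infty\le3ms_1\le3m\|g\|_*$, which gives $t\le(3m+1)/\ell^2\le m$ on $K$. By interpolation, $\|g\|_*\le(3m)^{1/\ell}s_1\le2s_1$.

Put $G=\max\{\|g\|_*,v\}$. Since $\mathbb Es(Y)=0$,
$$\mathbb E(s(Y)+v/2)_+\ge\max\{s_1/2,\,v/2\}\ge G/4 .$$
Also $|\langle g,\bar z-x\rangle|\le G/16$. Hence
$$\mathbb E\,t(Y)_+\ge\frac3{16\ell^2},\qquad \|t(Y)\|_{L^{\ell'}}\le\frac2{\ell^2}. \tag{B.1}$$

Let $w=A^{-1}g/(\ell^2G)$. By (5.3) and Hölder's inequality,
$$|w|^2=\frac{\mathbb E[\langle w,W\rangle s(Y)]}{\ell^2G}\le\ell^{-3/2}|w| ,$$
so $|w|\le\ell^{-3/2}$.

Let $\phi(y)$ be the expression maximized in (5.2). The point $Y'=Y(W-w)$ maximizes $\phi-t$. Therefore
$$\max_K(\phi-t_+)\le\min\{\max_K\phi,\ \phi(Y')-t(Y')\}\le\max_K\phi-t(Y')_+ .$$
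Using the old $(x,A,Q)$ in the new potential, we see that the potential drops by at least
$$\mathbb E\,t(Y')_+=\mathbb E[t(Y)_+\varrho],\qquad \varrho=e^{-\langle w,W\rangle-|w|^2/2}.$$

We have $|\varrho-1|\le|\ln\varrho|(1+\varrho)$, $\|\ln\varrho\|_{L^{2\ell}}\le2/\ell$ and $\|\varrho\|_{L^{2\ell}}\le2$. Thus $\|\varrho-1\|_{L^\ell}\le6/\ell$. By (B.1), the drop is at least $3/(16\ell^2)-12/\ell^3\ge1/(8\ell^2)$. ∎

### B.4. Proof of Lemma 4

**Deterministic bounds.** In the original coordinates, $Q^{-1}\preceq D^2I$ by (5.3). Also $\langle Qu,u\rangle\le\|u\|^2$. Hence
$$|u|\le D\|u\|,\qquad \langle Hu,u\rangle\le(m+1)\|u\|^2 .$$

Each move has $\|\cdot\|$-length at most $5\ell^{-3/2}$. During the first $\ell$ moves, $z$ therefore stays within distance $2D$ of $x^*$, and so $v\le(2N^2+1)\varepsilon$. Each move at least doubles $v$, so there are fewer than $\ell$ moves. It follows that $\|\bar z-x\|\le5\ell^{-1/2}\le1/16$.

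From now on we use the coordinates in which $H=I$. There the gradient of $f$ has Lipschitz constant $\bar L=LD^2/m$. Using (5.4) and the diameter bound, we have
$$\bar Lh^2=\varepsilon/16,\qquad |y-\bar z|\le2\sqrt m+\sqrt{m+1}/16\le3\sqrt m . \tag{B.2}$$

**Exceptional events.** Since $Q\preceq H$, for every $y'\in K$ the Gaussian variable $\langle QZ,y'-x\rangle$ has variance at most $3m$. Thus $\mathbb E\|Z\|^\ell\le(3m\ell)^{\ell/2}$. By Markov's inequality, $Z$ is short with probability at least $1-e^{-\ell}$.

Consider the closed symmetric convex set
$$\mathcal C=\{u:\ f(z+\ell\sigma u)\le f(z)+2v,\ \ f(z-\ell\sigma u)\le f(z)+2v\}.$$
Call $(z,v)$ *stable* if $\mathbb P(Z\in\mathcal C)\ge3/4$. At an unstable pair, every trial makes a move with conditional probability at least $1/5$, because $2\delta\le v$. So Step 2 ends at an unstable pair with probability at most $\ell(4/5)^{10\ell}\le e^{-\ell}$.

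Condition on a stable final pair. Then $\mathcal C$ contains the unit ball, since otherwise it would lie in a slab of Gaussian measure less than $0.69$. Hence $(\ell/8)\mathcal C$ contains the $(\ell/8-1)$-neighbourhood of $\mathcal C$. By Gaussian isoperimetry, $Z\in(\ell/8)\mathcal C$ with probability at least $1-e^{-\ell}$. On this event, convexity gives
$$f(z+\sigma Z)\ge f(z)-v/4,\qquad f(z\pm2\sigma Z)\le f(z)+v/2 . \tag{B.3}$$

**Curvature at the random point.** The function $\omega(s)=\mathbb Ef(z+sZ)-f(z)$ is convex, nonnegative and nondecreasing for $s\ge0$. Symmetrize in $Z$, use (B.3) on its event, and use smoothness on the complement. This gives
$$\omega(2\sigma)\le v/2+2\bar L\sigma^2(\mathbb E|Z|^4)^{1/2}e^{-\ell/2}\le v .$$

We claim that
$$\mathbb E\Delta_h(z+\sigma Z)\le\ell^6h^2v . \tag{B.4}$$
If $h^2\ge\ell^{-6}$, this follows from $\Delta_h\le\varepsilon/32\le v$.

Otherwise $h^2<m\sigma^2$. Let $Z'$ be an independent standard Gaussian vector and $e=Z'/|Z'|$. Then $he=\mathbb E[\,hZ'/\mathbb E|Z'|\mid e\,]$, and $(\mathbb E|Z'|)^2\ge m/2$. Jensen's inequality and convexity of $\omega$ give
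$$\mathbb E\Delta_h(z+\sigma Z)\le\omega\Big(\sqrt{\sigma^2+2h^2/m}\Big)-\omega(\sigma)\le\frac{h^2}{m\sigma^2}\,\omega(2\sigma).$$
This proves (B.4).

**The penalty.** Suppose that the final pair is stable, that the vector $Z$ of Step 3 is short, and that (B.3) holds. By the definition of $v$ and the assumption on $x$,
$$f(z)\ge f(x)+v-\varepsilon/2-2\delta\ge f^*+\varepsilon/4+v-2\delta .$$
Also $f_h(y)\le f^*+\varepsilon/8+\varepsilon/32$. Therefore
$$\langle\nabla f_h(\bar z),y-\bar z\rangle\le f_h(y)-f(\bar z)\le-\tfrac34v-\tfrac3{32}\varepsilon+2\delta .$$

Write $g=\nabla f_h(\bar z)+\bar\xi+\bar b$, averaging the decompositions of Lemma 1. By (B.2), $|\langle\bar b,y-\bar z\rangle|\le3m\delta/h=12\theta\varepsilon$. Since $v\ge\varepsilon/2$ and $\delta\le\theta\varepsilon\le\varepsilon/100$, we obtain
$$\langle g,y-\bar z\rangle+v/2\le\langle\bar\xi,y-\bar z\rangle .$$
By Lemma 1, (B.2) and (B.4), the second moment of the right side, restricted to this event, is at most
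$$96\cdot9\,\ell^{-10}\,\bar L\,\ell^6h^2v\le108\,\ell^{-4}v^2 .$$

The denominator in (5.5) is at least $\ell^2v$. On the exceptional events, whose total probability is at most $3e^{-\ell}$, we use $t(y)\le m$. Hence $\mathbb E\,t(y)_+\le11\ell^{-4}+3me^{-\ell}\le12\ell^{-4}$. ∎

### B.5. Proof of Theorem 3

By Lemma 4, the number of calls is at most
$$8m\ell^3(1+20\ell^2+2m\ell^{10})\le24m^2\ell^{13}.$$

Put $X^*=x^*+(X-x^*)/(2N)\subset X$. On this set $f\le f^*+\varepsilon/8$. Either the final set $K$ has volume zero, or the potential has dropped by at least $m\ell$, by Lemma 3. In both cases, using Lemma 2,
$$\operatorname{vol}K\le e^{-m\ell/3+Cm\ln m}\operatorname{vol}X\le\tfrac12\operatorname{vol}X^* .$$
So every run removes at least half of the volume of $X^*$.

Let $\mathcal B$ be the event that all centres satisfy $f(x)>f^*+3\varepsilon/4$. Fix $y\in X^*$. Sum $t(y)_+$ over the iterations in which $y\in K$ and the centre satisfies this inequality. By Lemma 4, the sum has expectation at most $96m/\ell$. If $\mathcal B$ occurs and $y$ is removed, the sum exceeds $m$. This has probability at most $96/\ell$.

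Averaging over $y\in X^*$ gives $\mathbb P(\mathcal B)\le192/\ell\le1/3$. Outside $\mathcal B$, the output has error at most $3\varepsilon/4+2\delta\le\varepsilon$. ∎

## Appendix C. Proof for Section 6

Suppose that some method succeeds with
$$n\le\ell^{-10}\min\{m^2,mN^2\theta^2\}$$
calls. We have $n\ge1$, for instance by the bound of [6] quoted in Appendix D. Hence $m\ge\ell^5$. Put $m_1=\lfloor m/2\rfloor$ and $m_2=m-m_1$. The notation introduced below is local to this appendix.

### C.1. The random field

Let $\gamma$ be the standard Gaussian density on $\mathbb R^{m_2}$. Equip $\Omega=\mathbb R^{m_2}\times(0,\infty)$ with Lebesgue measure. For $p\in\mathbb R^{m_2}$, define
$$S(p)=\{(z,y):y<\gamma(z-p)\},\qquad \phi_p(z,y)=6\Big(1-\frac y{\gamma(z-p)}\Big)_+^5 .$$
The set $S(p)$ has measure $1$, $\int\phi_p=1$, and $0\le\phi_p\le6\cdot\mathbf 1_{S(p)}$. Moreover,
$$\operatorname{meas}\big(S(p)\cap S(p')\big)\le\int\sqrt{\gamma(z-p)\gamma(z-p')}\,dz=e^{-|p-p'|^2/8}. \tag{C.1}$$

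The function $s\mapsto6(1-e^s)_+^5$ has four bounded continuous derivatives. So, for $j\le4$, the derivative of $\phi_p$ in $p$ along unit vectors $e_1,\dots,e_j$ is bounded by
$$C\,\mathbf 1_{S(p)}\prod_{i\le j}\big(1+|\langle z-p,e_i\rangle|\big).$$
This bound has $L^2(\Omega)$-norm at most $C$. Consequently, the map
$$p\mapsto\Phi_p=\phi_p\otimes\phi_{p/2}\in L^2(\Omega^2)$$
is of class $C^3$. Its values and its first three derivatives are bounded by absolute constants.

Let $G(p)$ be a centred Gaussian field with covariance $\langle\Phi_p,\Phi_{p'}\rangle$. By Kolmogorov's criterion it has a $C^2$ version. For $|e|=1$ and $j\le2$, the variables $\partial_e^jG(p)$ have variance at most $C$. Their increments have $L^2$-norm at most $C(|p-p'|+|e-e'|)$. Dudley's entropy bound and Gaussian concentration give
$$\mathbb E\sup_{|p|\le R}\max\big\{|G(p)|,\ |\nabla G(p)|,\ \|\nabla^2G(p)\|_{\rm op}\big\}^2\le Cm\ln(2+R). \tag{C.2}$$

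Put $r_j=2^j\theta/(N\ell^2)$, and choose $J$ so that $1\le r_J<2$. Since $\theta\ge N^{-1/2}$, we have $J+1\le\ell$. With independent copies $G_j$ of $G$, define
$$\psi(p)=\sum_{j=0}^Ja_jG_j(p/r_j),\qquad a_j=\frac{r_j^2}{\ell^2\sqrt m}.$$
Let $\mathcal M$ be the supremum of $\max\{|\psi|,|\nabla\psi|,\|\nabla^2\psi\|_{\rm op}\}$ over $|p|\le120$. By (C.2) and the triangle inequality, $\mathbb E\mathcal M^2\le C/\ell$.

### C.2. The objective

Let $\Theta$ be an $m_2\times m_1$ matrix with independent $\mathcal N(0,1/m_2)$ entries, conditioned on $\|\Theta\|_{\rm op}\le3$. The conditioning event has probability at least $1/2$. Let $w\sim\mathcal N(0,I/m_1)$ in $\mathbb R^{m_1}$. The objects $\Theta$, $w$ and $\psi$ are independent.

For $x=(u,v)\in\mathbb R^{m_1}\times\mathbb R^{m_2}$ and $0<\mu\le1$, put
$$p=v-\Theta u,\qquad f_0(x)=\tfrac12|p|^2+\psi(p)+\tfrac\mu2|u|^2-\mu\langle w,u\rangle .$$
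The event $\mathcal G=\{\mathcal M\le1/2,\ 0.9\le|w|\le1.1\}$ has probability at least $1-C/\ell$. In the rest of this subsection we assume that it holds.

On $|p|\le120$, the function $\frac12|p|^2+\psi(p)$ is $\frac12$-strongly convex and has a minimizer $p^*$ with $|p^*|\le1$. Since $|x|^2\le2|p|^2+19|u|^2$, the function $f_0$ is $(\mu/20)$-strongly convex on $|x|\le30$. Its minimizer there is $x^*=(w,\Theta w+p^*)$. We have $|x^*|<10$, and on this ball
$$f_0(x)-f_0(x^*)\ge\tfrac\mu2|u-w|^2 . \tag{C.3}$$

Fix a smooth radial cutoff $\zeta$ with values in $[0,1]$, equal to $1$ for $|x|\le20$ and to $0$ for $|x|\ge30$. Then $\|\nabla^2(\zeta f_0)\|_{\rm op}\le C_1$ for an absolute constant $C_1$. Define
$$f(x)=\zeta(x)f_0(x)+(C_1+1)(|x|-10)_+^2 .$$
The function $(|x|-10)_+^2$ is convex and has $2$-Lipschitz gradient. Its Hessian is at least $I$ for $|x|\ge20$. Hence $f$ is globally $(\mu/20)$-strongly convex, has minimizer $x^*$, and has $L$-Lipschitz gradient with $L=3C_1+2$.

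Let $X$ be the ball of radius $10$, so that $D=20$. Put
$$\varepsilon=\frac{400L}{N^2},\qquad \mu=16\varepsilon,\qquad \delta=\frac{\theta\varepsilon}{\sqrt mN}.$$
We choose $N_0$ large enough to ensure $\mu\le1$.

By (C.3), an $\varepsilon$-solution $(\hat u,\hat v)\in X$ satisfies $|\hat u-w|^2\le1/8$. Let $\hat e=\hat u/|\hat u|$, with $\hat e=0$ if $\hat u=0$. For an $\varepsilon$-solution,
$$\langle\hat e,w\rangle^2\ge|w|^2-1/8\ge1/2 . \tag{C.4}$$

### C.3. The oracle

An answer for $f_0$ with error at most $\delta$ determines an answer for $f$ with error at most $\delta$. For $|x|>30$ the value of $f$ is known. We may therefore assume that the method calls an oracle for $f_0$ at points $x_t=(u_t,v_t)$ with $|x_t|\le30$. Write $p_t=v_t-\Theta u_t$.

**Discovered directions.** Set $U_0=\{0\}\subset\mathbb R^{m_1}$. At call $t$, start with $U=U_{t-1}$. While some $i<t$ satisfies
$$\operatorname{dist}(u_t-u_i,U)>5|p_t-p_i|,$$
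take the smallest such $i$ and add $u_t-u_i$ to the span of $U$. Call the resulting subspace $U_t$. Let $P_t$ be the orthogonal projection onto $U_t^\perp$. By construction,
$$|P_t(u_t-u_i)|\le5|p_t-p_i|\qquad(i\le t). \tag{C.5}$$

**Local averages.** For $0\le j\le J$ and $\omega\in\Omega$, let $b_j(\omega)=u_i$, where $i$ is the first index with $\omega\in S(p_i/r_j)$. Put $b_j(\omega)=0$ if there is no such index. On $S(p_t/r_j)$, the function $b_j$ is determined by $\Theta$ and $x_1,\dots,x_t$.

Split $S(p_t/r_j)$ according to the index $i$, and apply (C.5). The pieces with $|p_t-p_i|\le r_j\sqrt\ell$ contribute at most $25\ell r_j^2$ in total to the integral below. By (C.1), each other piece contributes at most $25\ell r_j^2e^{-\ell/8}$. Since $n\le m^2$,
$$\int_{S(p_t/r_j)}|P_t(b_j-u_t)|^2\le50\ell r_j^2 . \tag{C.6}$$
In particular, the vector
$$\rho_t=P_t\Big(u_t-\int\phi_{p_t/r_0}\,b_0\Big)$$
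satisfies $|\rho_t|\le Cr_0\sqrt\ell$.

**The answers.** Let $\eta_t$ be independent $\mathcal N(0,\delta^2/\ell^2)$ variables. Define an ideal oracle recursively by
$$Y_t=f_0(x_t)+\mu\langle w-\bar w_{t-1},\rho_t\rangle+\eta_t,\qquad \bar w_t=\mathbb E[w\mid\Theta,x_1,Y_1,\dots,x_t,Y_t].$$
This experiment is defined without conditioning on $\mathcal G$. In the estimates below we fix the random seed of the method. All bounds are uniform in the seed.

Up to a term determined by $\Theta$, $x_t$ and the past, the answer $Y_t$ equals
$$\psi(p_t)-\mu\langle w,\pi_t\rangle+\eta_t,\qquad \pi_t=u_t-\rho_t .$$
Given $\Theta$, each answer is thus a Gaussian linear observation whose coefficients are determined by the past. The likelihood of a transcript is the same as for a fixed design.

Let $\Pi$ be the matrix with rows $\pi_t^T$, and put
$$\Sigma=\Big(\sum_{j=0}^Ja_j^2\langle\Phi_{p_s/r_j},\Phi_{p_t/r_j}\rangle\Big)_{s,t\le n}+\frac{\delta^2}{\ell^2}I,\qquad B=\frac{\mu^2}{m_1}\Pi^T\Sigma^{-1}\Pi .$$
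Given $\Theta$ and the transcript, $w$ is Gaussian with covariance
$$m_1^{-1}(I+B)^{-1}\preceq I/m_1 . \tag{C.7}$$
The same statement holds after each earlier call. The formula for $\bar w_t$ does not involve the seed.

Given $\Theta$ and the past, the error $Y_t-f_0(x_t)$ is therefore centred Gaussian. Its standard deviation is at most
$$\frac{C\mu r_0\sqrt\ell}{\sqrt{m_1}}+\frac\delta\ell\le\frac{2\delta}\ell .$$
So all $n$ errors are at most $\delta$ in absolute value, except with probability $2ne^{-\ell^2/8}\le1/\ell$.

The actual oracle gives the ideal answers until the first time the error would exceed $\delta$, and exact answers from then on. It is admissible for every instance in $\mathcal G$. By (C.4) and the success guarantee, in the ideal experiment $\langle\hat e,w\rangle^2\ge1/2$ with probability at least $2/3-C/\ell\ge1/2$. Averaging also over the seed, we get
$$\mathbb E\langle\hat e,w\rangle^2\ge1/4 . \tag{C.8}$$
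We now show that this is impossible.

### C.4. Few directions are discovered

First fix a list of $n$ query points, and let $\Theta$ be an unconditioned Gaussian matrix independent of this list. Suppose that $\dim U_n\ge j$. Then there are $j$ differences of query points, $(\Delta u_i,\Delta v_i)$, such that
$$|\Delta v_i-\Theta\Delta u_i|<d_i/5,\qquad d_i=\operatorname{dist}\big(\Delta u_i,\operatorname{span}(\Delta u_1,\dots,\Delta u_{i-1})\big).$$

Fix such an ordered list of differences. Given the action of $\Theta$ on the preceding span, the vector $\Theta\Delta u_i$ is Gaussian with covariance $d_i^2I/m_2$. By Anderson's inequality and the chi-square Chernoff bound, the $i$th inequality has conditional probability at most $(e/25)^{m_2/2}\le e^{-m_2}$.

There are at most $n^{2j}$ lists. Conditioning on $\|\Theta\|_{\rm op}\le3$ costs at most a factor $2$. Hence, when the queries are independent of $\Theta$,
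$$\mathbb P(\dim U_n\ge j)\le2(n^2e^{-m_2})^j\le2e^{-mj/3},\qquad\text{and so}\qquad \mathbb Ee^{m\dim U_n/4}\le e .$$

In the ideal experiment, $\mathbb EY_t^2\le C$, and each answer contains the independent noise $\eta_t$. Since the Gaussian law maximizes entropy for a given second moment, the mutual information satisfies
$$I(\Theta;Y_1,\dots,Y_n)\le\frac n2\ln\frac{C\ell^2}{\delta^2}\le n\ell .$$
The queries are functions of the answers. Apply the Donsker–Varadhan inequality to the joint law of $\Theta$ and the answers, against the product of its marginals. It gives $\frac m4\mathbb E\dim U_n\le n\ell+1$. Thus
$$\mathbb E\dim U_n\le m/\ell . \tag{C.9}$$

### C.5. The other directions are concealed

Write $P=P_n$, and put $b_{J+1}=0$. For $0\le j\le J$, define
$$\beta_j(\omega,\omega')=P\big(b_j(\omega)-b_{j+1}(\omega')\big)\quad\text{on }\ \bigcup_{t\le n}S(p_t/r_j)\times S(p_t/r_{j+1}),$$
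and put $\beta_j=0$ elsewhere.

For $j<J$, inequality (C.6) and the inclusion $U_t\subset U_n$ give $\|\beta_j\|_{L^2}^2\le Cn\ell r_j^2$. The same bound holds for $j=J$, because $|b_J|\le30$ and $r_J\ge1$. Since $PP_t=P$ and $\int\phi_p=1$, telescoping gives
$$P\pi_t=P\int\phi_{p_t/r_0}\,b_0=\sum_{j=0}^J\int\Phi_{p_t/r_j}\,\beta_j .$$

Let $\beta_{j,i}$ be the $i$th coordinate of $\beta_j$. For every $c\in\mathbb R^n$, the Cauchy–Schwarz inequality yields
$$\Big(\sum_tc_t(P\pi_t)_i\Big)^2\le\langle\Sigma c,c\rangle\sum_j\frac{\|\beta_{j,i}\|_{L^2}^2}{a_j^2}.$$
Divide by $\langle\Sigma c,c\rangle$, maximize over $c\ne0$, and sum over $i$. We obtain
$$\operatorname{tr}(PBP)\le\frac{\mu^2}{m_1}\sum_j\frac{\|\beta_j\|_{L^2}^2}{a_j^2}\le\frac{Cn\ell^5\mu^2}{r_0^2}\le\frac{Cn\ell^9}{N^2\theta^2}\le\frac{Cm}\ell . \tag{C.10}$$

The matrix $B(I+B)^{-1}$ is bounded above by both $I$ and $B$. We use the first bound on $U_n$ and the second on $U_n^\perp$. Since $\mathbb E|w|^2=1$, relations (C.7), (C.9) and (C.10) give
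$$\mathbb E|\bar w_n|^2=\frac1{m_1}\mathbb E\operatorname{tr}\big(B(I+B)^{-1}\big)\le\frac{\mathbb E\dim U_n+\mathbb E\operatorname{tr}(PBP)}{m_1}\le\frac C\ell .$$
Finally, $\hat e$ is determined by the transcript and the seed. Hence
$$\mathbb E\langle\hat e,w\rangle^2\le\mathbb E|\bar w_n|^2+1/m_1\le C/\ell .$$
This contradicts (C.8) and proves Theorem 4. ∎

## Appendix D. Proofs for Section 3

We use the following result of Dorn et al. [6, Theorem 2.1 and Corollary 2.4]. Consider convex functions on $\mathbb R^m$ with $L$-Lipschitz gradient and a minimizer in a given ball of radius $R$. If $\varepsilon\le LR^2/32$, every randomized method with exact values and success probability $2/3$ needs at least
$$\frac m{4096}\min\Big\{m,\sqrt{LR^2/\varepsilon}\Big\}$$
calls. For $\tau$-strongly convex functions, the same holds with $\sqrt{L/\tau}$ included in the minimum.

**Proof of Theorem 1.** The upper bound follows from Theorems 2 and 3.

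If $\theta\ge N^{-1/2}$, then $\mathcal R\le2\min\{m^2,mN^2\theta^2\}$, and Theorem 4 gives the lower bound. If $\theta<N^{-1/2}$, then $\mathcal R\le2m\min\{m,N\}$, and we apply the quoted result with $R=D/2$. ∎

**Proof of Corollary 1.** Suppose that $x\in X$ satisfies $f(x)-f^*\le2\varepsilon'$ for some $\varepsilon'\ge\varepsilon$. Then $|x-x^*|\le2\sqrt{\varepsilon'/\tau}$. Intersect $X$ with the ball of this radius around $x$, and apply Theorem 1 with accuracy $\varepsilon'/2$. For this problem,
$$N^2=32\kappa,\qquad \theta\le12\delta\sqrt{m\kappa}/\varepsilon\le1/100 .$$

Repeat the run a logarithmic number of times, and keep the output with the smallest oracle value. With high probability its error is at most $\varepsilon'/2+2\delta\le\varepsilon'$. The initial error is at most $LD^2/2$, so $O(\ln(LD^2/\varepsilon))$ such stages suffice. This gives the upper bound.

The functions of Appendix C are $\tau$-strongly convex with $\tau=\mu/20$. For them $N^2=320\kappa$, and the squared diameter of the feasible set is $320\varepsilon/\tau$. After rescaling they therefore belong to the class of the corollary. The proof of Theorem 4 gives the lower bound when $\theta\ge N^{-1/2}$. The strongly convex form of the quoted result gives it when $\theta<N^{-1/2}$. ∎
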